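# How Much Rank Does an Element-wise Function of a Low-Rank Matrix Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial sketches approximate $[f(A_{ij})]$, for $A=UV^\top$ with bounded rows in $U$ and $V$, by a matrix whose rank is independent of the dimensions. We ask whether $f$ really requires the rank that they spend, and show that it does not. We identify an explicit family of convex regions $\Omega_\tau\subset\mathbb C$, $0<\tau<1$, such that rank $m$ achieves error $m^{-\tau/2+o(1)}$ whenever $f$ is bounded and analytic inside $\Omega_\tau$. When the guarantee must also hold after Hadamard multiplication by an arbitrary matrix, this gives the exact exponent for every non-constant Hölder function. Sketches, even with data-dependent coefficients, have a strictly worse exponent whenever ours lies strictly between $0$ and $1/2$. Moreover, for every Hölder $f$, including ReLU, rank $m^{0.844}$ matches the worst-case error of the best rank-$m$ sketch up to a polynomially small term. Finally, we attain our rate in time linear in the number of rows, and apply the results to neural activations and to perturbation bounds.

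## 1. Introduction

Let $A=UV^\top\in\mathbb R^{n\times n}$, where the rows of $U,V\in\mathbb R^{n\times d}$ have Euclidean norm at most one. For $f:[-1,1]\to\mathbb R$, consider the element-wise matrix function
$$f^\odot(A):=[f(A_{ij})].$$
Other bounds on the rows can be absorbed into $f$. We look for a rank-$m$ matrix $\Gamma$ with small error $\frac1n\|f^\odot(A)-\Gamma\|_F$, and we want guarantees that depend on neither $n$ nor $d$. Kernel matrices and layers of neural networks have this form, and $m$ sets the cost of each later matrix-vector product.

Poly-TensorSketch (Han et al., 2020) fits a polynomial to $f$ on the entries of $A$ and replaces each monomial by an unbiased low-rank estimate (Pham & Pagh, 2013). Its coefficients trade the bias of the polynomial against the variance of the estimates. Other work has improved the estimates and the allocation of features among them (Ahle et al., 2020; Wacker et al., 2022; Sharma et al., 2026).

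The dimension-free existence results known to us also combine a power series with a random projection (Udell & Townsend, 2019; Budzinskiy, 2024). For the sigmoid $1/(1+e^{-Rx})$, whose Taylor series diverges on part of $[-1,1]$ when $R>\pi$, the polynomials of Shalev-Shwartz et al. (2011) give rank $(R/\varepsilon)^{O(R)}$ in this way. Spectral estimates are also available for special data, such as the uniform distribution on a sphere (Wu & Long, 2021).

This leaves a basic question. *Does the bias-variance trade-off describe the matrix $f^\odot(A)$, or only the method?* On benign data the singular value decomposition (SVD) can of course beat a sketch. We ask whether it does so in the worst case.

We show that the trade-off belongs to the method. A sketch with error $O(m^{-\alpha})$ forces $f$ to be analytic in a lens around $[-1,1]$. We prove that analyticity in a strictly thinner region $\Omega_{2\alpha}$ already gives the same exponent for the SVD. The resulting bound is therefore out of reach for every choice of polynomial and every variance reduction (Theorem 8). We also prove that $\Omega_\tau$ is exactly the right region for the operation $M\mapsto f^\odot(A)\odot M$, where $\odot$ is the Hadamard product (Theorems 5 and 6).

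The main idea is to regard $M\mapsto A\odot M$ as an operator on a Schatten class. We locate its numerical range and then apply Cauchy's formula. The two-term calculation behind this step has precedents:

- It gives the sector of analyticity of symmetric Markov semigroups (Liskevich & Perelmuter, 1995), which Kriegler (2011) extended to semigroups of Schur multipliers.
- It gives the entangling rate of product Hamiltonians (Dür et al., 2001; Childs et al., 2003), where our constant $\lambda$ already appears. Kim et al. (2025) prove Rényi versions of such rate bounds.

To our knowledge, the matching converse, the exact exponent and the gap to sketches are new. For the plain Frobenius error, without a Hadamard factor, we prove the gap but do not determine the exact exponent. For steep sigmoids, our bounds on it differ by a factor below $1.23$.

## 2. Preliminaries

This section fixes notation, recalls two classical tools and defines the errors that we compare.

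Let $\mathcal A$ be the set of all matrices $UV^\top$ as above, over all $n$ and $d$. It is closed under convex combinations, direct sums and repetition of rows and columns. We write $J$ for the all-ones matrix and $\langle X,Y\rangle=\operatorname{tr}(Y^*X)$. The Schatten norm $\|M\|_p$ is the $\ell_p$ norm of the singular values $\sigma_1\ge\sigma_2\ge\cdots$. We let $t_m(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $m$. For functions, $\|f\|_\infty$ is the maximum on $[-1,1]$. Constants $C$ never depend on $m$, $n$, $d$ or the matrices.

Unless stated otherwise, $0<\tau<1$ and $p=2/(1+\tau)$. The bound $\sigma_m\le m^{-1/p}\|M\|_p$ and Hölder's inequality give
$$t_m(M)\le m^{-\tau/2}\|M\|_p,\qquad \|M\|_p\le \operatorname{rank}(M)^{\tau/2}\|M\|_F.\tag{2.1}$$

The first tool is the cube matrix $A_d=[\langle a,b\rangle/d]_{a,b\in\{\pm1\}^d}\in\mathcal A$. The eigenvalues of $2^{-d}g^\odot(A_d)$ are the Fourier–Walsh coefficients $\hat g(T)$, $T\subseteq[d]$, of the function $a\mapsto g(\frac1d\sum_l a_l)$. They also determine the Bernstein polynomial:
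$$B_dg(z):=\sum_{k=0}^d\binom dk\Big(\frac{1+z}2\Big)^{d-k}\Big(\frac{1-z}2\Big)^k g\Big(1-\frac{2k}d\Big)=\sum_T\hat g(T)z^{|T|}.\tag{2.2}$$
For continuous $g$, we have $B_dg\to g$ uniformly on $[-1,1]$.

The second tool is the three-lines theorem. For $|z|<1$, put
$$\omega(z):=\frac2\pi\Big|\arg\frac{1+z}{1-z}\Big|=\frac2\pi\arctan\frac{2|\operatorname{Im}z|}{1-|z|^2}.$$
The *lens* $\Lambda_\theta$ is the closure of $\{\omega\le\theta\}$. It is convex and is bounded by two circular arcs through $\pm1$. In the variable $\log\frac{1+z}{1-z}$, the three-lines theorem shows that every polynomial $q$ satisfies
$$\max_{\Lambda_\theta}|q|\le\|q\|_\infty^{1-\theta}\Big(\max_{|z|\le1}|q(z)|\Big)^{\theta}.\tag{2.3}$$

**Definition 1.** A *rank-$m$ sketch* of $A$ is a random matrix $\Gamma$ of rank at most $m$ with $\mathbf E\,\Gamma=g^\odot(A)$ for some function $g$. Both $g$ and the law of $\Gamma$ may depend on $A$. Define
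$$\mathrm{sk}_m(f):=\sup_{A\in\mathcal A}\ \inf_\Gamma\ \fra_{}\!\!\!$$

$$\mathrm{sk}_m(f):=\sup_{A\in\mathcal A}\ \inf_\Gamma\ \frac1n\big(\mathbf E\|f^\odot(A)-\Gamma\|_F^2\big)^{1/2},\qquad \mathrm{svd}_m(f):=\sup_{A\in\mathcal A}\frac1n\,t_m(f^\odot(A)).$$
Let $\mathrm{had}_m(f)$ be the least constant such that
$$t_{mr}\big(f^\odot(A)\odot M\big)\le \mathrm{had}_m(f)\,\|M\|_F$$
for all $A\in\mathcal A$, all $r\ge1$ and all real $M$ of rank at most $r$. The exponents $\alpha_{\rm sk},\alpha_{\rm svd},\alpha_{\rm had}$ are the suprema of those $\alpha$ for which the respective error is $O(m^{-\alpha})$.

Once its coefficients are chosen, by any data-dependent rule, Poly-TensorSketch is a sketch in this sense. Every oblivious random feature map also has worst-case error at least $\mathrm{sk}_m(f)$. Indeed, after padding the rows to unit length and applying a common random rotation, its mean depends only on the inner product.

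The quantity $\mathrm{had}_m$ asks that $f^\odot(A)$ multiply ranks by at most $m$, as a matrix of rank $m$ would. This is the property needed for gated layers and for products of kernels. Clearly $\mathrm{svd}_m\le\mathrm{sk}_m$, and the choice $M=J$ gives $\mathrm{svd}_m\le\mathrm{had}_m$.

If $f(x)\ne f(0)$, the matrix $A=xI_{2m+2}$ shows that $\mathrm{svd}_m(f)\ge|f(x)-f(0)|/(2\sqrt{m+1})$. Hence all three exponents are at most $1/2$ for non-constant $f$.

## 3. Optimal Rank for Element-wise Matrix Functions

Section 3.1 gives the key norm bound, and Section 3.2 turns it into an exact exponent. Section 3.3 compares this exponent with that of sketches, and Section 3.4 gives an algorithm. All proofs are collected in the supplementary material.

### 3.1 Schatten Bounds via the Numerical Range

**Definition 2.** For $s\ge0$, let $\mathcal E_s$ be the filled ellipse with boundary $\{\cosh(\tau s+i\varphi)/\cosh s:\varphi\in\mathbb R\}$. Define
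$$\Omega_\tau:=\bigcup_{s\ge0}\mathcal E_s,\qquad c(\tau):=\max_{s\ge0}\frac{\sinh \tau s}{\cosh s},\qquad \theta(\tau):=\frac4\pi\arctan c(\tau).$$
Set $\theta(0)=0$, $\theta(1)=1$ and $\lambda:=\max_{s\ge 0} s/\cosh s=0.66274\ldots$

The region $\Omega_\tau$ contains $\mathcal E_0=[-1,1]$ and meets the imaginary axis in $[-ic(\tau),ic(\tau)]$. As $\tau$ increases, it grows from the interval towards the unit disk.

**Lemma 3.** *Let $0<\tau<\tau'<1$.*

1. *$\Omega_\tau$ is compact and convex, and $\Omega_\tau\setminus\{\pm1\}\subset\operatorname{int}\Omega_{\tau'}$.*
2. *$\Omega_\tau\subseteq\Lambda_{\theta(\tau)}$, and the tangent cones of $\Omega_\tau$ at $\pm1$ have half-angle $\arcsin\tau$.*
3. *$\theta$ is continuous and strictly increasing on $[0,1]$, and $\theta(\tau)<\tau$. As $\tau\to0$, we have $\theta(\tau)/\tau\to4\lambda/\pi=0.8438\ldots$*

The next lemma shows how this region controls every matrix in $\mathcal A$.

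**Lemma 4.** *For all $A\in\mathcal A$, all $z\in\mathbb C$ and all complex matrices $M$,*
$$\|(zJ-A)\odot M\|_p\ge\operatorname{dist}(z,\Omega_\tau)\,\|M\|_p .$$

For a function $h$ on $[-1,1]$, define
$$\|h\|_{(p)}:=\sup_{A\in\mathcal A}\ \sup_{M\ne0}\frac{\|h^\odot(A)\odot M\|_p}{\|M\|_p},$$
where $M$ ranges over complex matrices.

**Theorem 5.** *(a) Let $K$ be a compact convex set whose interior contains $\Omega_\tau$. If $h$ is analytic near $K$, then*
$$\|h\|_{(p)}\le\frac1{2\pi}\int_{\partial K}\frac{|h(z)|\,|dz|}{\operatorname{dist}(z,\Omega_\tau)} .$$
*(b) If $h$ is continuous on $[-1,1]$ and $\|h\|_{(p)}<\infty$, then $h$ extends analytically to $\operatorname{int}\Omega_\tau$, and $|h|\le\|h\|_{(p)}$ there.*

Part (b) shows that the region in part (a) cannot be reduced. As in the theorem of Schoenberg (1942), a matrix inequality that holds in every dimension forces analyticity. Here the inequality also determines the domain.

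### 3.2 The Exact Exponent

Let $\tau(f)$ be the supremum of those $\tau\in(0,1)$ for which $f$ has a bounded analytic extension to $\operatorname{int}\Omega_\tau$. If there is no such $\tau$, set $\tau(f)=0$.

**Theorem 6.** *For every non-constant Hölder continuous $f:[-1,1]\to\mathbb R$,*
$$\alpha_{\rm svd}(f)\ \ge\ \alpha_{\rm had}(f)\ =\ \frac{\tau(f)}2 .$$

For a meromorphic function, the exponent is thus found by growing $\Omega_\tau$ until it reaches a pole. No convergence of the Taylor series is required.

### 3.3 The Gap to Sketches

We first extract a polynomial from an accurate sketch. The argument uses the familiar relation between rank and the nuclear and factorization norms (see, e.g., Linial & Shraibman, 2009).

**Lemma 7.** *Let $f$ be continuous, let $\varepsilon>\mathrm{sk}_m(f)$, and let $\eta\in(0,\frac12]$ be rational. There is a real polynomial $q(x)=\sum_jq_jx^j$ with*
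$$\|f-q\|_\infty\le\frac{\varepsilon}{1-\eta},\qquad \sum_{j\ge1}|q_j|\le\frac{2\varepsilon\sqrt{m+1}}{\eta}.$$

Inequality (2.3) controls such polynomials on lenses. Comparing the lenses with $\Omega_\tau$ answers our question.

**Theorem 8.** *Let $f$ be non-constant and Hölder continuous.*

*(a) We have $\alpha_{\rm sk}(f)\le\theta(\tau(f))/2$. In particular, if $0<\tau(f)<1$ or $0<\alpha_{\rm sk}(f)<1/2$, then*
$$\alpha_{\rm sk}(f)<\alpha_{\rm had}(f)\le\alpha_{\rm svd}(f).$$
*(b) For every $\gamma>4\lambda/\pi$, there are $\delta,C>0$ such that, for all $m\ge1$,*
$$\mathrm{svd}_{\lceil m^\gamma\rceil}(f)\le\mathrm{had}_{\lceil m^\gamma\rceil}(f)\le\mathrm{sk}_m(f)+Cm^{-\delta}.$$

Part (a) says that sketches lose a power of the rank whenever their exponent is positive and below the Monte Carlo exponent $1/2$. Part (b) is meant for functions whose errors decay more slowly than every power of $m$.

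### 3.4 Attaining the Rate in Linear Time

The bounds above do not require forming $f^\odot(A)$. Since its entries are bounded, the sampling method of Frieze et al. (2004) and Drineas et al. (2006) works with uniform probabilities. We record the version that we need.

> **Algorithm 1: Low-rank approximation by uniform sampling**
>
> 1. **Input:** $U,V\in\mathbb R^{n\times d}$, a function $f$ and a rank $m\le n$. Write $F=f^\odot(UV^\top)$ and $\ell=m^3$.
> 2. Evaluate $\ell$ independent uniformly random columns of $F$.
> 3. Let $Q\in\mathbb R^{n\times m}$ hold their top $m$ left singular vectors.
> 4. Evaluate $\ell$ independent uniformly random rows $F_{i_1,:},\dots,F_{i_\ell,:}$.
> 5. **Output:** $Q$ and $W=\frac n\ell\sum_{t=1}^{\ell}Q_{i_t,:}^\top F_{i_t,:}$.

**Proposition 9.** *If $f$ can be evaluated in unit time, then Algorithm 1 takes $O(n(dm^3+m^6))$ operations, and*
$$\frac1{n^2}\,\mathbf E\|F-QW\|_F^2\le\mathrm{svd}_m(f)^2+\frac{3\|f\|_\infty^2}m .$$

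The second term does not change the exponent. The preprocessing is more expensive than that of a sketch, but each later product with a vector costs $O(nm)$ at the smaller rank.

## 4. Applications

We now evaluate the bounds for two standard activations and derive a perturbation theorem.

### 4.1 Sigmoid Layers

Let $f_R(x)=1/(1+e^{-Rx})$ with $R>\pi$, where $R$ is the product of the norm bounds on the inputs and the weights. The poles of $f_R$ closest to the real axis are $\pm i\pi/R$.

**Proposition 10.** *We have*
$$\alpha_{\rm sk}(f_R)\le\frac2\pi\arctan\frac\pi R<\frac12c^{-1}\Big(\frac\pi R\Big)=\alpha_{\rm had}(f_R)\le\alpha_{\rm svd}(f_R).$$
*As $R\to\infty$,*
$$\alpha_{\rm sk}\le\frac2R,\qquad \frac{2.370-o(1)}R\le\alpha_{\rm svd}\le\frac{2.911+o(1)}R .$$
*As $\delta:=1-\pi/R\to0$,*
$$\frac12-\alpha_{\rm sk}\ge(1-o(1))\frac\delta\pi,\qquad \frac12-\alpha_{\rm svd}=(1+o(1))\frac{\delta}{\log(1/\delta)} .$$

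For example, $c(1/2)=\max_y y/(1+2y^2)=1/(2\sqrt2)$. So at $R=2\sqrt2\pi\approx8.9$, rank $\varepsilon^{-4-o(1)}$ gives error $\varepsilon$ on all data, while no sketch can guarantee this with rank $O(\varepsilon^{-4.6})$.

### 4.2 ReLU Layers

For $f(x)=\max(x,0)$, the additive term in Theorem 8(b) is negligible. To see this, take $q$ from Lemma 7 with $\varepsilon=2\,\mathrm{sk}_m(f)$ and $\eta=1/2$, for large $m$. By (2.3), $|q(z)|\le C$ for $|z|\le1/\log m$. Hence $|q''|\le C\log^2m$ on the disk of half that radius. Comparing the second differences of $f$ and $q$ at the origin gives
$$x\le16\,\mathrm{sk}_m(f)+Cx^2\log^2m\qquad\text{for }0<x\le\frac{1}{2\log m}.$$
Thus $\mathrm{sk}_m(f)\ge1/(C\log^2m)$. It follows that rank $\lceil m^{0.844}\rceil$ achieves at most $1+o(1)$ times the worst-case error of the best rank-$m$ sketch.

### 4.3 Perturbation of Element-wise Functions

Spectral functions of Hermitian matrices are Lipschitz in every Schatten norm with $1<p<\infty$ as soon as $f$ is Lipschitz (Potapov & Sukochev, 2011). Element-wise functions require much more.

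**Corollary 11.** *Let $1<p<\infty$, $p\neq2$ and $\tau=|2/p-1|$. If $f$ is analytic near $\Omega_\tau$, then*
$$\|f^\odot(A)-f^\odot(B)\|_p\le C\|A-B\|_p$$
*for all $A,B\in\mathcal A$ of equal size. Conversely, if $f\in C^1[-1,1]$ satisfies such an inequality, then $f'$ has a bounded analytic extension to $\operatorname{int}\Omega_\tau$.*

For $p<2$, we can combine this with (2.1). A rank-$r$ update of $A$ within $\mathcal A$ then changes $f^\odot(A)$ by a matrix of rank at most $mr$, up to a Frobenius error of $Cm^{-\tau/2}$ times the Frobenius norm of the update.

## 5. Conclusion

We determined the exponent at which an element-wise function inflates rank under Hadamard products. The resulting approximation of $f^\odot(UV^\top)$ beats every sketch whenever this exponent lies strictly between $0$ and $1/2$. The cause of the gap is geometric: sketches need analyticity in a lens, whereas low rank needs it only in the thinner region $\Omega_\tau$. The exact value of $\alpha_{\rm svd}$ and the order of $\mathrm{svd}_m$ for ReLU are not settled here.

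# Supplementary Material

## A. Proofs

### A.1 Proof of Lemma 3

*Part 1.* The semi-axes of $\mathcal E_s$ are $a=\cosh\tau s/\cosh s$ and $b=\sinh\tau s/\cosh s$. Both tend to zero as $s\to\infty$, so $\Omega_\tau$ is compact. For $s>0$, both increase strictly with $\tau$. This gives the stated inclusion, because each point of $(-1,1)$ also lies in some $\mathcal E_s$ with $s>0$.

For convexity, use the parameter $t=1/\cosh^2s\in(0,1)$ and define $\psi(\cosh^2s)=\cosh^2\tau s$. The derivative $\psi'=\tau\sinh(2\tau s)/\sinh(2s)$ is decreasing, because $x\coth x$ is increasing. Thus $\psi$ is concave. The positive functions $a^2=t\psi(1/t)$ and $b^2=a^2-t$ are therefore concave in $t$.

It follows that $x^2/a^2+y^2/b^2$ is jointly convex in $(x,y,t)$. The projection of its sublevel set $\{\cdot\le1\}$ to the $(x,y)$-plane is $\bigcup_{s>0}\mathcal E_s$. This set is convex, and so is its closure $\Omega_\tau$.

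*Part 2.* Let $z=\cosh(\tau s+i\varphi)/\cosh s$ with $s>0$. Put $y=|\sin\varphi|$ and $\Delta=(\cosh^2s-\cosh^2\tau s)^{1/2}$. Then
$$\tan\frac{\pi\omega(z)}2=\frac{2y\sinh\tau s\,\cosh s}{\Delta^2+y^2}.$$
The quantity $\Delta$ increases from $0$ to $\infty$. Let $s_1$ be the point where $\Delta=1$.

If $s\ge s_1$, the maximum over $y\in[0,1]$ is at $y=1$. There $z=\pm ib$, and $\omega(z)=\frac4\pi\arctan b\le\theta(\tau)$.

If $s\le s_1$, the maximum is at $y=\Delta$, where
$$\sin\frac{\pi\omega(z)}2=\frac{\tanh\tau s}{\tanh s}.\tag{A.1}$$
This ratio increases with $s$, since its logarithmic derivative is $2\tau/\sinh(2\tau s)-2/\sinh(2s)>0$. So $\omega(z)$ is at most its maximum at $s=s_1$. Lenses are convex, and hence $\Omega_\tau\subseteq\Lambda_{\theta(\tau)}$.

Points of $\Omega_\tau$ near $1$ lie only in ellipses with small $s$. As $s\to0$, the ratio (A.1) tends to $\tau$, and the maximizing points in the right half-plane tend to $1$. Also $\pi\omega(z)/2=|\arg(1-z)|+o(1)$ as $z\to1$. So the half-angle at $1$ is $\arcsin\tau$, and the same holds at $-1$ by symmetry.

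*Part 3.* The function $c$ is convex and strictly increasing on $(0,1)$. Fix $s>0$. On the strip $|\operatorname{Re}w|<1$, the function $\sinh(ws)/\cosh s$ vanishes at $0$. Its modulus is below one, because $|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$. It is periodic, so it is not injective.

The map $\tan(\pi w/4)$ sends this strip conformally onto the unit disk. The Schwarz lemma therefore gives
$$\frac{\sinh\tau s}{\cosh s}<\tan\frac{\pi\tau}4 .$$
At the maximizing $s$, this says that $\theta(\tau)<\tau$. It also gives $c(0+)=0$. Since $c(1-)\ge\tanh s$ for every $s$, we have $c(1-)=1$, and $\theta$ is continuous on $[0,1]$.

Finally, $\sinh(\tau s)/(\tau\cosh s)$ decreases to $s/\cosh s$ as $\tau\downarrow0$. The convergence is uniform by Dini's theorem on $[0,\infty]$. Thus $c(\tau)/\tau\to\lambda$. ∎

### A.2 Proof of Lemma 4

Normalize $\|M\|_p=1$ and take an SVD $M=P\Sigma Q^*$ with $P,Q$ unitary. Put $N=P\Sigma^{p-1}Q^*$. Then $\langle M,N\rangle=1$ and $\|N\|_{p'}=1$, where $p'=p/(p-1)$. By Hölder's inequality,
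$$\|(zJ-A)\odot M\|_p\ge|z-\langle A\odot M,N\rangle| .$$
It suffices to show that $\langle A\odot M,N\rangle\in\Omega_\tau$.

We have $A\odot M=\sum_j\operatorname{diag}(U_{:,j})\,M\operatorname{diag}(V_{:,j})$. Define the Hermitian matrices
$$X_j=P^*\operatorname{diag}(U_{:,j})P,\qquad Y_j=Q^*\operatorname{diag}(V_{:,j})Q .$$
The bounds on the rows give $\sum_jX_j^2\preceq I$ and $\sum_jY_j^2\preceq I$. Let $w_{ab}=\sum_j(X_j)_{ab}(Y_j)_{ba}$. Then $w_{ba}=\overline{w_{ab}}$, and Cauchy–Schwarz gives $\sum_b|w_{ab}|\le1$ for every $a$.

Write $w_{ab}=|w_{ab}|e^{i\varphi_{ab}}$ and $e^{s_{ab}}=(\sigma_b/\sigma_a)^{p/2}$. Symmetrizing in $a$ and $b$, we obtain
$$\langle A\odot M,N\rangle=\sum_{a,b}\sigma_a^{p-1}\sigma_b\,w_{ab}=\sum_{a,b:\ \sigma_a\sigma_b>0}\frac{\sigma_a^p+\sigma_b^p}2\,|w_{ab}|\,\frac{\cosh(\tau s_{ab}+i\varphi_{ab})}{\cosh s_{ab}}.\tag{A.2}$$
The last factor of each term lies in $\Omega_\tau$. The weights in front of it are non-negative and sum to at most $\sum_a\sigma_a^p=1$. Since $\Omega_\tau$ is convex and contains $0$, the sum lies in $\Omega_\tau$. ∎

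### A.3 Proof of Theorem 5

*(a)* For $z\in\partial K$, let $R_z=[(z-A_{ij})^{-1}]$. Applying Lemma 4 to $R_z\odot M$ gives $\|R_z\odot M\|_p\le\|M\|_p/\operatorname{dist}(z,\Omega_\tau)$. The claim follows from Cauchy's formula, applied to each entry:
$$h^\odot(A)\odot M=\frac1{2\pi i}\int_{\partial K}h(z)\,R_z\odot M\,dz .$$

*(b)* Fix $z=\cosh(\tau s+i\varphi)/\cosh s$. We first realize $z$ in (A.2) with $2\times2$ matrices. For $Z=\operatorname{diag}(1,-1)$, we have $A_1\odot M=ZMZ$. Choose unitary matrices $P,Q$ with
$$P^*ZP=\begin{pmatrix}0&e^{i\varphi}\\e^{-i\varphi}&0\end{pmatrix},\qquad Q^*ZQ=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $\Sigma$ be the positive diagonal matrix with $\Sigma^p=\operatorname{diag}(e^{-s},e^{s})/(2\cosh s)$. Put $M=P\Sigma Q^*$ and $N=P\Sigma^{p-1}Q^*$.

Then $\langle M,N\rangle=1$, and (A.2) gives $\langle A_1\odot M,N\rangle=z$. So the numbers $M_{ab}\overline{N_{ab}}$ sum to $(1+z)/2$ on the diagonal and to $(1-z)/2$ off it. Taking Kronecker powers and using (2.2),
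$$\big\langle h^\odot(A_d)\odot M^{\otimes d},\,N^{\otimes d}\big\rangle=B_dh(z).$$
Schatten norms are multiplicative under Kronecker products, so $|B_dh(z)|\le\|h\|_{(p)}$.

By the maximum principle on each ellipse, this bound holds on all of $\Omega_\tau$, for every $d$. The interior of $\Omega_\tau$ is connected and contains $(-1,1)$, where $B_dh\to h$. Vitali's theorem now gives the analytic extension and its bound. ∎

### A.4 Proof of Theorem 6

For real functions $f$ and $h$, the two inequalities in (2.1) imply
$$\mathrm{had}_m(f)\le\|f-h\|_\infty+m^{-\tau/2}\|h\|_{(p)}.\tag{A.3}$$
We also need an estimate that allows singularities at $\pm1$. Let $\tau<\tau'<1$ and $\frac12\le\rho<1$. If $h$ is bounded and analytic on $\operatorname{int}\Omega_{\tau'}$, we claim that
$$\|h(\rho\,\cdot)\|_{(p)}\le C_{\tau,\tau'}\log\frac1{1-\rho}\ \sup_{\operatorname{int}\Omega_{\tau'}}|h| .\tag{A.4}$$

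Let $z\in\partial\Omega_{\tau'}$. By Lemma 3, this curve meets $\Omega_\tau$ only at $\pm1$, and it does so at a positive angle. Hence $\operatorname{dist}(z,\rho\Omega_\tau)\ge|1-z^2|/C$. The convex set $\Omega_{\tau'}$ contains a disk around $0$, so also $\operatorname{dist}(z,\rho\Omega_\tau)\ge(1-\rho)/C$. Therefore
$$\int_{\partial\Omega_{\tau'}}\frac{|dz|}{\operatorname{dist}(z,\rho\Omega_\tau)}\le C\log\frac1{1-\rho}.$$
Apply Theorem 5(a) to $h(r\rho\,\cdot)$ with $K=\rho^{-1}\Omega_{\tau'}$, and let $r\uparrow1$ for each fixed $A$ and $M$. This proves (A.4).

*Proof that $\alpha_{\rm had}\ge\tau(f)/2$.* Take $\tau<\tau'<\tau(f)$. Let $\beta$ be a Hölder exponent of $f$, and set $1-\rho=\frac12m^{-1/\beta}$. With $h=f(\rho\,\cdot)$, inequalities (A.3) and (A.4) give
$$\mathrm{had}_m(f)\le C/m+Cm^{-\tau/2}\log(2m).$$

*Proof that $\alpha_{\rm had}\le\tau(f)/2$.* Suppose that $\mathrm{had}_m(f)\le Cm^{-\alpha}$, and let $0<\tau<\min(1,2\alpha)$. By Theorem 5(b), it suffices to prove $\|f\|_{(p)}<\infty$. We may restrict to real $M$ at the cost of a factor of two.

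Choose $\kappa\in(0,1)$ with $\alpha':=(1-\kappa)\alpha>\tau/2$. Split the SVD as $M=\sum_{k\ge0}M_k$, where $M_k$ contains the terms with index in $[2^k,2^{k+1})$. Put $x_k=2^{k\tau/2}\|M_k\|_F$. Then $x_k\le2^{k/p}\sigma_{2^k}(M)$, so
$$\sum_kx_k^p\le2\|M\|_p^p .$$

Let $F=f^\odot(A)\odot M$ and fix $j\ge0$. For $k\le j$, approximate $f^\odot(A)\odot M_k$ with rank $2^k\lceil2^{(1-\kappa)(j-k)}\rceil$. For $k>j$, approximate it by zero. The ranks sum to at most $L2^j$, for an integer $L$ that depends only on $\kappa$. Hence
$$y_j:=2^{j\tau/2}\,t_{L2^j}(F)\le C\sum_{k\le j}2^{-(\alpha'-\tau/2)(j-k)}x_k+\|f\|_\infty\sum_{k>j}2^{-(k-j)\tau/2}x_k .$$
Young's convolution inequality gives $\sum_jy_j^p\le C\|M\|_p^p$.

Each singular value of $F$ with index in $[L2^{j+1},L2^{j+2})$ is at most $(L2^j)^{-1/2}t_{L2^j}(F)\le2^{-j/p}y_j$. This group contributes at most $2Ly_j^p$ to $\|F\|_p^p$. Each of the first $2L$ singular values is at most $\|F\|_F\le\|f\|_\infty\|M\|_p$. Summing gives $\|F\|_p\le C\|M\|_p$. ∎

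### A.5 Proof of Lemma 7

Fix $\varepsilon'$ with $\mathrm{sk}_m(f)<\varepsilon'<\varepsilon$, and an even $d$ with $\|B_df-f\|_\infty<\varepsilon-\varepsilon'$. Let $G=\{1-2k/d:0\le k\le d\}$, which contains $0$. For $g:G\to\mathbb R$, define the seminorm
$$|g|_*:=2^{-d}\,\|g^\odot(A_d)-g(0)J\|_1 .$$
By (2.2), the absolute values of the non-constant coefficients of $B_dg$ sum to at most $|g|_*$. Let $\mathcal K$ be the convex set of those $g$ with $|g|_*\le2\varepsilon'\sqrt{m+1}/\eta$.

Let $\nu$ be a probability distribution on $G$ with rational weights. For a suitably divisible $n$, form $A=A'\oplus A''\in\mathcal A$ from the following blocks:

- $A'$ has size $(1-\eta)n$ and constant rows, whose values have empirical distribution $\nu$.
- $A''=I_{4(m+1)}\otimes A_d\otimes J$ has size $\eta n$.

There is a rank-$m$ sketch $\Gamma$ of $A$ with $\mathbf E\|f^\odot(A)-\Gamma\|_F^2\le\varepsilon'^2n^2$. Write $\mathbf E\,\Gamma=g^\odot(A)$. Its squared bias and its variance are both at most $\varepsilon'^2n^2$. The bias on the first block gives
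$$\int(f-g)^2\,d\nu\le\frac{\varepsilon'^2}{(1-\eta)^2}.\tag{A.5}$$

On the second block, let $Y=g^\odot(A'')-g(0)J$. This matrix is a direct sum of $4(m+1)$ equal blocks, so
$$\|Y\|_1=\eta n|g|_*,\qquad \|Y\|_F\le\frac{\|Y\|_1}{2\sqrt{m+1}} .$$
Let $\Gamma''$ be the corresponding block of $\Gamma$. Then $\Gamma''-g(0)J$ has mean $Y$ and rank at most $m+1$. Thus
$$\|Y\|_1\le\sqrt{m+1}\;\mathbf E\|\Gamma''-g(0)J\|_F\le\sqrt{m+1}\,(\|Y\|_F+\varepsilon'n)\le\tfrac12\|Y\|_1+\varepsilon'n\sqrt{m+1}.$$
It follows that $g\in\mathcal K$.

So the infimum over $g\in\mathcal K$ of the left side of (A.5) is at most its right side, for each rational $\nu$. This extends to every $\nu$, since $\nu$ is dominated by $1+\xi$ times a rational distribution for each $\xi>0$. The integral is linear in $\nu$ and convex in $g$, and the distributions on $G$ form a compact simplex. The minimax theorem gives
$$\inf_{g\in\mathcal K}\max_G|f-g|\le\frac{\varepsilon'}{1-\eta}.$$
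Take $q=B_dg$ for a sufficiently good $g\in\mathcal K$, and use $\|B_dg-B_df\|_\infty\le\max_G|f-g|$. ∎

### A.6 Proof of Theorem 8

*(a)* Suppose that $\mathrm{sk}_m(f)\le Cm^{-\alpha}$, where $0<\alpha\le1/2$. Let $q^{(k)}$ be given by Lemma 7 with $m=2^k$, $\varepsilon=2Cm^{-\alpha}$ and $\eta=1/2$. The difference $r_k=q^{(k+1)}-q^{(k)}$ satisfies
$$\|r_k\|_\infty\le C2^{-\alpha k},\qquad \max_{|z|\le1}|r_k(z)|\le C2^{(1/2-\alpha)k}.$$
Here the first bound controls the constant coefficient $r_k(0)$ in the second.

By (2.3), $|r_k|\le C2^{(\vartheta/2-\alpha)k}$ on $\Lambda_\vartheta$. So $q^{(k)}$ converges uniformly on $\Lambda_\vartheta$ for each $\vartheta<2\alpha$, and its limit is a bounded analytic extension of $f$. By Lemma 3, $\tau\le\tau(f)$ whenever $\theta(\tau)<2\alpha$. Hence $\theta(\tau(f))\ge2\alpha$.

The strict inequality follows from $\theta(\tau)<\tau$ if $0<\tau(f)<1$. If $0<\alpha_{\rm sk}<1/2$, then $\tau(f)>0$, and the only remaining case is $\tau(f)=1$. In that case $\alpha_{\rm had}=1/2>\alpha_{\rm sk}$.

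*(b)* By Lemma 3, we can choose $0<\tau<\tau'<1$ and $\kappa\in(0,1)$ with $(1+2\kappa)\theta(\tau')<\gamma\tau$. Apply Lemma 7 with $\varepsilon=\mathrm{sk}_m(f)+1/m$ and $\eta=1/\lceil2m^\kappa\rceil$. The zero sketch shows that $\mathrm{sk}_m(f)\le\|f\|_\infty$. We therefore obtain $q$ with
$$\|f-q\|_\infty\le\mathrm{sk}_m(f)+Cm^{-\kappa},\qquad \|q\|_\infty\le C,\qquad \max_{|z|\le1}|q(z)|\le Cm^{1/2+\kappa}.$$
By (2.3) and Lemma 3, $|q|\le Cm^{(1/2+\kappa)\theta(\tau')}$ on $\Omega_{\tau'}$.

Take $\rho$ as in Section A.4, so that $\|f-f(\rho\,\cdot)\|_\infty\le C/m$. Using $h=q(\rho\,\cdot)$ in (A.3), and then (A.4), we get
$$\mathrm{had}_{\lceil m^\gamma\rceil}(f)\le\mathrm{sk}_m(f)+Cm^{-\kappa}+C\log(2m)\,m^{[(1+2\kappa)\theta(\tau')-\gamma\tau]/2}.$$
The last exponent is negative. ∎

### A.7 Proof of Proposition 9

Let $K=\|f\|_\infty$ and let $S$ be the matrix of sampled columns. Put $H=FF^\top$ and $\hat H=\frac n\ell SS^\top$. Then $\hat H$ is an average of $\ell$ independent unbiased estimates of $H$, each of Frobenius norm at most $n^2K^2$. Hence $\mathbf E\|H-\hat H\|_F\le n^2K^2/\sqrt\ell$.

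Let $\Pi=QQ^\top$, and let $\Pi_*$ project onto the top $m$ eigenvectors of $H$. Since $\Pi$ is optimal for $\hat H$,
$$\|F-\Pi F\|_F^2-t_m(F)^2=\langle H,\Pi_*-\Pi\rangle\le\langle H-\hat H,\Pi_*-\Pi\rangle\le\sqrt{2m}\,\|H-\hat H\|_F .$$
The expectation of the right side is at most $\sqrt2\,n^2K^2/m$.

Given $Q$, the matrix $W$ is an unbiased estimate of $Q^\top F$, and
$$\mathbf E\|W-Q^\top F\|_F^2\le\frac n\ell\sum_i\|Q_{i,:}\|^2\|F_{i,:}\|^2\le\frac{n^2K^2}{m^2}.$$
The two errors are orthogonal, so their squares add. Evaluating the samples costs $O(nd\ell)$, and the SVD costs $O(n\ell^2)$. ∎

### A.8 Proof of Proposition 10

All poles of $f_R$ are imaginary, so $c(\tau(f_R))=\pi/R$. The first display then follows from Theorems 6 and 8.

We next bound $\alpha_{\rm svd}$ from above. We claim that $\alpha_{\rm svd}(f_R)\le\tau/2$ whenever some $\varphi\in(0,\pi/2)$ satisfies
$$\frac{\log(\cos^p\varphi+\sin^p\varphi)}{p\varphi}>\frac\pi R.\tag{A.6}$$
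Suppose otherwise. The inequality $\sigma_{2m}\le t_m/\sqrt m$ then shows that $2^{-d}\|f_R^\odot(A_d)\|_p$ is bounded in $d$. We use the classical formula
$$f_R(x)=\frac12+\frac1R\int_0^\infty\frac{\sin tx}{\sinh(\pi t/R)}\,dt .$$
Let $d$ and $k=|T|$ be odd. Expanding $\prod_l(\cos u+ia_l\sin u)$ with $u=t/d$ gives
$$|\hat f_R(T)|=\frac dR\left|\int_0^\infty\frac{\sin^ku\,\cos^{d-k}u}{\sinh(\pi d u/R)}\,\mathrm du\right| .$$
The numerator is non-negative on $[0,\pi]$ and changes sign under $u\mapsto u+\pi$. The same shift multiplies the denominator by at least $e^{\pi^2d/R}$. Thus the integral is at least
$$2\big(1-e^{-\pi^2d/R}\big)\int_0^\pi\sin^ku\,\cos^{d-k}u\;e^{-\pi du/R}\,\mathrm du .$$

Let $d\to\infty$ with $k/d\to\sin^p\varphi/(\cos^p\varphi+\sin^p\varphi)$, and keep only the range $|u-\varphi|\le1/d$. Stirling's formula gives
$$2^{-d}\|f_R^\odot(A_d)\|_p\ge\binom dk^{1/p}|\hat f_R(T)|\ge\exp\Big(\frac dp\log(\cos^p\varphi+\sin^p\varphi)-\frac{\pi d\varphi}R-o(d)\Big).$$
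This is unbounded by (A.6), which proves the claim.

*Large $R$.* Since $c(\tau)\sim\lambda\tau$, we have $R\,\alpha_{\rm had}\to\pi/(2\lambda)>2.370$. Now take $\varphi=\arctan\frac12$. As $\tau\to0$, the left side of (A.6) is asymptotic to
$$\frac\tau2\cdot\frac{\frac15\log5+\frac45\log\frac54}{\arctan\frac12}=\frac\tau2\cdot1.07927\ldots$$
Therefore $\limsup R\,\alpha_{\rm svd}\le\pi/1.07927<2.911$.

*$R$ near $\pi$.* Write $\tau=1-2\epsilon$, so that $p=1/(1-\epsilon)$. Substituting $t=e^{-2s}$ gives
$$c(\tau)\le\max_{t>0}\frac{t^\epsilon}{1+t}=\epsilon^\epsilon(1-\epsilon)^{1-\epsilon}=1-(1+o(1))\,\epsilon\log\frac1\epsilon .$$
At $\varphi=\epsilon$, the left side of (A.6) equals $\epsilon^{p-1}+O(\epsilon)$. This is also $1-(1+o(1))\,\epsilon\log(1/\epsilon)$. Comparing both expressions with $\pi/R=1-\delta$ yields $\frac12-\alpha_{\rm svd}\sim\delta/\log(1/\delta)$. The bound for sketches follows from $\frac2\pi\arctan(1-\delta)=\frac12-\frac\delta\pi+O(\delta^2)$. ∎

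### A.9 Proof of Corollary 11

Hadamard multiplication by a real matrix is self-adjoint. Its norms on the Schatten classes $p$ and $p'$ are therefore equal, and Theorem 5 applies to real functions with $\tau=|2/p-1|$. Since $\mathcal A$ is convex, the first claim follows from Theorem 5(a) and the identity
$$f^\odot(A)-f^\odot(B)=\int_0^1(f')^\odot\big(B+t(A-B)\big)\odot(A-B)\,dt .$$

For the converse, fix $A\in\mathcal A$, a real matrix $M$ and $0<\rho<1$. For small $t$, we have $tM/(1-\rho)\in\mathcal A$, and hence $\rho A+tM\in\mathcal A$. Apply the assumed inequality to $\rho A+tM$ and $\rho A$, and divide by $t$. Letting $t\to0$ and then $\rho\to1$ gives $\|(f')^\odot(A)\odot M\|_p\le C\|M\|_p$. Thus $\|f'\|_{(p)}\le2C$, and Theorem 5(b) applies. ∎
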